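# Identifiability and Convergence Rate of the Recursive Two-Channel Adaptive Feedback Canceller When the Invertibility Condition Fails

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-channel adaptive feedback canceller (2ch-AFC) estimates an acoustic feedback path together with an autoregressive (AR) input model. With a fixed canceller in the loop, it succeeds when the order $L_{G_N}$ of the forward path feedforward filter exceeds the AR order $L_A$. This paper treats the case $L_{G_N}\le L_A$ for the recursive algorithm, whose current estimate is the canceller. The assumptions are a Gaussian AR input, a sufficiently long canceller, a forgetting factor of one, and a stability safeguard, which is shown to act only finitely often. Although a continuum of wrong cancellers confirm themselves, the estimate converges almost surely to the true path without a probe signal. The error after $k$ samples is at most $k^{-1/6+o(1)}$, while the condition number of the correlation matrix diverges. The exponent $1/6$ is exact when $L_{G_N}=L_A$, and convergence is strictly faster when $L_{G_N}<L_A$. For equal orders, a long training phase of $2t$ samples is followed, with high probability, by a plateau lasting until sample $t^{3-\varepsilon}$. By sample $t^{3+\varepsilon}$ the error has dropped from order $t^{-1/2}$ to at most $t^{-1+\varepsilon}$.

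**Index Terms**—Acoustic feedback cancellation, Identifiability, Recursive least squares, Two-channel adaptive feedback canceller

## I. INTRODUCTION

A hearing instrument or public address system picks up part of its own loudspeaker output, and howls if its gain is too high. Adaptive feedback cancellation subtracts an estimate of this contribution from the microphone signal. The 2ch-AFC [2] obtains the estimate by linear least squares, jointly with an AR model of the input signal.

Whether the feedback path can be identified depends on the forward path. Sufficient delay, non-linearity or time variation each suffice [2]–[4]. Roebben, van Waterschoot, Wouters and Moonen [1] showed that for the 2ch-AFC it is enough that $L_{G_N}>L_A$, an order condition of the kind known in closed-loop identification [5]. They also simulated the recursive algorithm. There the loss for $L_{G_N}\le L_A$ was smaller, which they attributed to the time variation of the canceller. That variation, however, is caused by the estimation error and dies out as the estimate settles. Does the recursive 2ch-AFC nevertheless find the feedback path, and how fast?

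General theory does not answer this question. The consistency theorem of Lai and Wei [6] presupposes excitation. Feeding back least squares estimates can halt learning [7], and the candidate limits can form a manifold [8]. Bayesian embedding [9] omits a null set of parameters, and the true parameters of the 2ch-AFC all lie in a null set. The closest positive results concern the self-tuning regulator, which is consistent without probing [10], [11]. Liu [11] shows that the estimation error itself then supplies the missing information, at a logarithmic rate. In that problem the unidentifiable direction leaves the controller unchanged. In the 2ch-AFC it changes the canceller, and this will be seen to amplify the information to a power of $k$.

In this paper, three results are proved for a Gaussian AR input, a sufficiently long canceller and a stability safeguard (assumptions A1–A3 below).

1. For $L_{G_N}\le L_A$, the error is almost surely at most $k^{-1/6+o(1)}$ (Theorem 1).
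2. This exponent is attained if and only if $L_{G_N}=L_A$ (Theorem 2). Missing the condition of [1] by one tap is thus worse than missing it by several.
3. For $L_{G_N}=L_A$, the error left by a long training phase persists until about the cube of the training time, and then drops to about its square or less (Theorem 3).

Sections II and III describe the signal model and the algorithm. Section IV establishes identifiability, and Section V determines the rate. Section VI relates the results to existing conditions, and Section VII concludes.

## II. SIGNAL MODEL

Filters are polynomials in the delay $z=q^{-1}$ and are identified with their coefficient vectors. As in [1], a filter of order $L$ has $L$ coefficients. The microphone signal $m$, loudspeaker signal $l$ and input signal $s$ satisfy

$$m=Fl+s,\qquad Ds=w,\qquad G_Dl=G_N\tilde m,\qquad \tilde m[k]=m[k]-\hat F_{0,k}\,l[k]. \tag{1}$$

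Herein, $F$ is the feedback path, $G_N/G_D$ the forward path, and $\hat F_{0,k}$ the canceller of order $L_{\hat F}$ in use at time $k$. The initial values are arbitrary constants.

**A1.** The $w_k=w[k]$ are independent standard Gaussian variables, generating the filtration $\mathcal F_k$. The polynomial $D$ has $D(0)=1$ and no zeros in $|z|\le1$. Moreover, $\deg D<L_A$ and $\deg F<L_{\hat F}$.

**A2.** $G_N$ and $G_D$ are coprime, of degrees $L_{G_N}-1\ge1$ and $L_{G_D}-1$, with $G_N(0)=0$ and $G_D(0)=1$. Furthermore,

$$r:=L_A-L_{G_N}+1\ge1,\qquad L_{\hat F}>\max(r,\ L_{G_D}-L_{G_N}).$$

Thus $r$ is the number of taps by which the condition of [1] fails. For delay, FIR and all-pass forward paths, $L_{\hat F}\ge L_A$ is long enough.

## III. RECURSIVE TWO-CHANNEL ADAPTIVE FEEDBACK CANCELLER

Let $\theta$ collect the free coefficients of filters $A$ and $B$, of orders $L_A$ and $L_B=L_A+L_{\hat F}-1$, with $A(0)=1$. Write $Am[k]+Bl[k]=m[k]+\theta^\top\mathbf i[k]$. Given $\hat\theta_0$ and a positive definite $V_0$, recursive least squares computes

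$$\hat\theta_k=\arg\min_\theta\ (\theta-\hat\theta_0)^\top V_0(\theta-\hat\theta_0)+\sum_{j\le k}(m[j]+\theta^\top\mathbf i[j])^2 .$$

The correlation matrix is $R_k=V_k/k$, with $V_k=V_0+\sum_{j\le k}\mathbf i[j]\mathbf i[j]^\top$, and its condition number is $\kappa(R_k)$. The path estimate is $\hat F_k=[-\hat B_k/\hat A_k]$, where $[\cdot]$ keeps the first $L_{\hat F}$ coefficients of a power series.

A canceller $\hat F_0$ is *stabilising* if $G_D+G_N(\hat F_0-F)$ has no zeros in $|z|\le1$.

**A3.** A compact set $\Theta$ is given that contains the true parameter $(D,-DF)$ in its interior and yields only stabilising cancellers. Two distinct stabilising cancellers $F'$ and $F''$ are also given.

The algorithm starts with an optional *training phase*, using $F'$ for $t\ge0$ samples and $F''$ for the next $t$. Afterwards $\hat F_{0,k}=\hat F_k$, and such instants are called *adaptive*. The only exception is the safeguard: if $\hat\theta_k\notin\Theta$ outside a training phase or hold, a *hold* starts, which uses $F'$ on $[k,2k)$ and $F''$ on $[2k,3k)$. The estimate is updated throughout.

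## IV. IDENTIFIABILITY

Section IV-A shows what fails for a fixed canceller. Section IV-B shows that the recursion overcomes this failure.

### A. FIXED CANCELLER

For a candidate $(A,B)$, put $E=B+AF$ and divide $A-D=A_0+G_Nx$, with $\deg A_0<\deg G_N$. Then $A_0(0)=0$, $x\in\mathbb R^r$, and

$$Am[k]+Bl[k]=w_k+\vartheta^\top\varphi_k,\qquad \vartheta=(A_0,E,x),\qquad \varphi_k=(g_k,\sigma_k),$$

where

$$g_k=(s[k-1],\dots,s[k-L_{G_N}+2],\ l[k],\dots,l[k-L_B+1]),\qquad \sigma_k=\big((G_Ns)[k-i]\big)_{0\le i<r}.$$

This invertible change of coordinates is used from now on, also for $V_k$. It changes condition numbers by bounded factors.

Let $X_k=\hat F_{0,k}-F$. If $X_k$ equals a constant $X$, then (1) gives

$$\sigma_k=\Lambda(X)^\top g_k,\qquad \Lambda(X)x=(0,\ (G_D+G_NX)x). \tag{2}$$

The linear part $\Lambda'(X)x=(0,G_NXx)$ satisfies

$$c|X||x|\le|\Lambda'(X)x|\le C|X||x|, \tag{3}$$

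because a product of non-zero polynomials is non-zero. Here and below, $c$ and $C$ denote positive constants.

For a stabilising canceller, the stationary covariance $W(X)$ of $g_k$ is positive definite. Indeed, a null vector satisfies $A_0(G_D+G_NX)+EG_N=0$, so $G_N$ divides $A_0$, whence $A_0=E=0$. On the compact set of cancellers in use, $W$ is therefore Lipschitz and uniformly positive definite. It is extended to a Lipschitz function elsewhere.

A candidate yields the canceller $F+X$ exactly when $[E+AX]=0$. With $\Gamma x=[G_Dx/D]$ and $\Xi(X)(A_0,E)=[(E+A_0X)/D]$, this reads

$$X=\Gamma x-\Xi(X)\big((A_0,E)+\Lambda(X)x\big). \tag{4}$$

By A2, $\Gamma$ is injective but not surjective. By (2), the minimisers of the mean squared prediction error are given by $(A_0,E)=-\Lambda(X)x$, with $x$ arbitrary. Consequently,

$$\boxed{\text{every stabilising canceller }F+\Gamma x\text{ is reproduced by a minimiser for its own data.}}$$

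### B. RECURSIVE CANCELLER

#### 1) LEAST SQUARES REPRESENTATION

The estimate is $\vartheta_k=V_k^{-1}(V_0\vartheta_0-\sum_{j\le k}\varphi_jw_j)$. Put $\pi_k=\vartheta_{k-1}^\top\varphi_k$, $e_k=w_k+\pi_k$ and $Q_k=\vartheta_k^\top V_k\vartheta_k$.

As in [11], the well-excited block is eliminated. Let $P_k$ be the $(g,g)$ block of $V_k$, $P_kK_k$ its $(g,\sigma)$ block, and $J_k$ the Schur complement of $P_k$. The central quantity is the information

$$I_k=\lambda_{\min}(J_k).$$

Let $Z_k$ be the $g$-part of $V_k\vartheta_k$ and $\eta_k=P_k^{-1}Z_k$, so that $(A_0,E)_k=\eta_k-K_kx_k$. Put $\zeta_k=\sigma_k-K_{k-1}^\top g_k$ and $\gamma_k=(1+g_k^\top P_{k-1}^{-1}g_k)^{-1}$. With $\Delta$ the backward difference, block inversion gives

$$\begin{aligned}
&\Delta K_k=P_k^{-1}g_k\zeta_k^\top,\qquad \Delta J_k=\gamma_k\zeta_k\zeta_k^\top,\qquad \Delta Z_k=-g_kw_k,\\
&\Delta x_k=-\gamma_kJ_k^{-1}\zeta_ke_k,\qquad \Delta(A_0,E)_k=-P_k^{-1}g_ke_k-K_k\Delta x_k,\\
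&\pi_k=\eta_{k-1}^\top g_k+x_{k-1}^\top\zeta_k,\qquad Q_k=\eta_k^\top P_k\eta_k+x_k^\top J_kx_k .
\end{aligned}\tag{5}$$

The matrix $U_k=\Lambda(X_k)-K_k$, with norm $\rho_k$, measures how far the present loop is from the average past loop. At adaptive instants, (4) becomes

$$X_k=\Gamma x_k-\Xi(X_k)(\eta_k+U_kx_k). \tag{6}$$

#### 2) PRELIMINARY BOUNDS

Consider times up to $2T$, with $T$ large; rounding of times is ignored. An event is *overwhelming* if it fails with probability $O(T^{-n})$ for every $n$, uniformly in $t$. Following [12], $a\prec b$ or $a=O_\prec(b)$ means that, for each $\varepsilon>0$, overwhelmingly $|a|\le T^\varepsilon b$ for all time indices concerned. A bound stated under a condition is required only where the condition holds. By the Borel–Cantelli lemma, such bounds hold almost surely up to factors $T^{o(1)}$.

Three standard tools are used.

**T1** [13, Theorem 1]. For a fixed positive definite $\Omega$, let $\Omega_k=\Omega+\sum_{j\le k}\varphi_j\varphi_j^\top$. With probability at least $1-p$, for all $k$,

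$$\Big|\Omega_k^{-1/2}\sum_{j\le k}\varphi_jw_j\Big|^2\le\log\frac{\det\Omega_k}{\det\Omega}+2\log\frac1p .$$

**T2.** Let $h=\lceil\log^2T\rceil$. Suppose $Y_k$ is $\mathcal F_k$-measurable, $a_k\ge0$ is $\mathcal F_{k-h}$-measurable, and $\mathbb E(|Y_k|^n|\mathcal F_{k-h})\le C_na_k^n$ for all $n$. On any interval where $a_k\le T^C$,

$$\sum\big(Y_k-\mathbb E(Y_k|\mathcal F_{k-h})\big)\prec\Big(\sum a_k^2\Big)^{1/2}+T^{-10}.$$

The same holds with $h$ replaced by $1$. To see this, split the sum modulo $h$, stop before $\sum a_k^2$ exceeds a given dyadic level, and apply the Burkholder–Rosenthal and Markov inequalities.

**T3.** For predictable $a_k$, the martingale $\sum a_kw_k$ is, on an extended space, a Brownian motion sampled at the times $\sum a_k^2$. Between samples it deviates by $O_\prec(|a_k|)$.

**Lemma 1.** *The quantities $\varphi_k$, $Q_k$, $\sum\pi_k^2$ and $\sum|\Delta X_k|^2$ are all $\prec1$.*

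*Proof.* Let $L=\log T+\log(\det V_{2T}/\det V_0)$ and fix $n$. With probability $1-O(T^{-n})$, T1 gives $Q_k\le CL$, and $\sum_{i<k\le j}w_k^2\le C(j-i+L)$ for all $i<j$. With $\lambda_k=\varphi_k^\top V_{k-1}^{-1}\varphi_k$, the least squares recursions give

$$\Delta Q_k=w_k^2-\frac{e_k^2}{1+\lambda_k},\qquad |\Delta\vartheta_k|^2=\operatorname{tr}(V_{k-1}^{-1}-V_k^{-1})\frac{e_k^2}{1+\lambda_k}.$$

By Cauchy–Schwarz, $\sum_{i<k\le j}|\Delta\vartheta_k|\le C\sqrt{j-i+L}$. The same bound holds for $X_k$, which is a Lipschitz function of $\vartheta_k$ apart from $O(1+\log(j/i))$ bounded jumps.

Write (1) in state-space form. The frozen systems have quadratic Lyapunov functions that are Lipschitz in $X$. As usual for slowly varying systems, the transition matrix from $i$ to $j$ therefore has norm at most

$$C\exp\Big(-c(j-i)+C\sum|\Delta X_k|\Big)\le C\exp\big(-c'(j-i)+C\sqrt L\big).$$

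Hence $|\varphi_k|\le Ce^{C\sqrt L}$. This implies $L\le C\log T+C\sqrt L$, so $L\le C\log T$, and the first two claims follow. The third follows from $\pi_k^2\le Q_{k-1}\lambda_k$, $\lambda_k\prec1$ and $\sum\lambda_k/(1+\lambda_k)\le L$. The fourth follows from $e_k\prec1$ and the formula for $|\Delta\vartheta_k|^2$. ∎

By T2, Cauchy–Schwarz and Lemma 1, predictable weights $|a_k|\le T^C$ satisfy

$$\begin{aligned}
&\sum_{i<k\le j}a_k^\top\Delta x_k\prec\Big(\sum_{i<k\le j}|a_k|^2|\gamma_kJ_k^{-1}\zeta_k|^2\Big)^{1/2}+T^{-10},\\
&\text{where}\quad\sum_{i<k\le j}|\gamma_kJ_k^{-1}\zeta_k|^2\le\operatorname{tr}(J_i^{-1}-J_j^{-1}).
\end{aligned}\tag{7}$$

Let $\tilde g_k$ be the value of $g_k$ in a system that is at rest at time $k-h$ and then runs with the canceller frozen at $X_{k-h}$. Given $\mathcal F_{k-h}$, it is centred Gaussian with covariance $W(X_{k-h})+O(T^{-10})$. Put $\omega_k=T^{-10}+\sum_{k-h<j\le k}|\Delta X_j|$. Frozen stability, (1) and Lemma 1 give

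$$g_k-\tilde g_k\prec\omega_k,\qquad \sigma_k-\Lambda(X_{k-h})^\top g_k\prec\omega_k,\qquad \sum\omega_k^2\prec1. \tag{8}$$

In the next two proofs, the $O(h)$ terms at the ends of a sum contribute $O_\prec(1)$. A bar denotes the average over times $1,\dots,k$. Define

$$S_k=\sum_{j\le k}|X_j-\bar X_k|^2,\qquad \delta_k=k^{-1/2}+I_k/k,$$

and note that $\Delta S_k\ge|X_k-\bar X_k|^2$.

**Lemma 2.**

*(a) $P_k=\sum_{j\le k}W(X_j)+O_\prec(\sqrt k)$. Hence $P_k^{-1}\prec1/k$, $K_k\prec1$ and $\eta_k\prec k^{-1/2}$.*

*(b) All eigenvalues of $J_k$ lie between $cS_k-O_\prec(1)$ and $CS_k+O_\prec(1)$.*

*(c) $K_k=\Lambda(\bar X_k)+O_\prec(\delta_k)$.*

*Proof.* Part (a) follows from (8) and T2.

For (b), fix a unit vector $x$ and a vector $v$ with $|v|\le T^\varepsilon$, and put $u_j=\Lambda(X_{j-h})x-v$. By (8), the sequences $x^\top\sigma_j-v^\top g_j$ and $u_j^\top\tilde g_j$ are at $\ell^2$ distance $O_\prec(T^\varepsilon)$. By T2, $\sum(u_j^\top\tilde g_j)^2$ differs from $\sum u_j^\top W(X_{j-h})u_j$ by $O_\prec(1+T^\varepsilon(\sum|u_j|^2)^{1/2})$. Thus, overwhelmingly,

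$$c\sum|u_j|^2-T^{3\varepsilon}\le\sum(x^\top\sigma_j-v^\top g_j)^2\le C\sum|u_j|^2+T^{3\varepsilon}.$$

A net of mesh $T^{-5}$ makes this uniform in $(x,v)$. Up to the contribution of $V_0$, the minimum of the middle sum over $v$ is $x^\top J_kx$, with minimiser $K_kx\prec1$. By (3), $\min_v\sum|u_j|^2$ is comparable to $S_k$, up to $O(h)$.

For (c), (8) and T2 also give $P_kK_k=\sum W(X_j)\Lambda(X_j)+O_\prec(\sqrt k)$. Therefore

$$P_k(K_k-\Lambda(\bar X_k))=\sum_{j\le k}\big(W(X_j)-W(\bar X_k)\big)\Lambda'(X_j-\bar X_k)+O_\prec(\sqrt k)\prec S_k+\sqrt k.\qquad∎$$

Since $I_k\ge I_0>0$, the quantities $I_k$, $|J_k|$, $1+S_k$ and $\lambda_{\min}(V_k)$ agree up to factors $\prec1$. In particular,

$$\vartheta_k\prec I_k^{-1/2},\qquad k/I_k\prec\kappa(R_k)\prec k/I_k. \tag{9}$$

#### 3) SELF-EXCITATION

The argument has two steps. First, small information forces $x_k$ to stay near one point. A process close to a martingale can do so only by moving little, which bounds $\sum\rho_k$ by about $I^{3/2}$. Second, the canceller fluctuates in a direction that $x_k$ cannot compensate, which makes $\sum\rho_k$ at least about $\sqrt T$.

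**Lemma 3.** *Let $[i,j]\subset[T/2,2T]$ be adaptive, let sums run over $(i,j]$, and put $\mathcal Z=1+I_j\sum|\Delta x_k|$. Then*

$$\sum\big(\rho_k+|\zeta_k|+T|\Delta K_k|\big)\prec\mathcal Z,\qquad \mathcal Z^2\prec I_j^2I_i^{-1/2}(\mathcal Z+\sqrt T).$$

*Proof.* By (5), (8) and Lemma 2,

$$\Delta K_k\prec|\zeta_k|/T,\qquad \Delta X_k\prec|\Delta x_k|+1/T,\qquad \zeta_k=U_{k-h}^\top\tilde g_k+O_\prec(\omega_k+1/T). \tag{10}$$

Thus $\sum\omega_k\prec\mathcal Z$. Put $Y_k=|U_{k-h}^\top\tilde g_k|\min(1,|e_k|)$. As $\zeta_ke_k\prec I_j|\Delta x_k|$, also $\sum Y_k\prec\mathcal Z$. Given $\mathcal F_{k-1}$, $e_k$ is Gaussian with variance one, so $\mathbb E(Y_k|\mathcal F_{k-h})\ge c\rho_{k-h}$. T2 now yields $\sum\rho_k\prec\mathcal Z+(\sum\rho_k)^{1/2}$. Together with (10), this proves the first claim.

By (6) and the first claim, $\Lambda(\Gamma x_k)-K_i\prec\rho_k+T^{-1/2}+\mathcal Z/T$. Let $b$ be the least squares solution of $\Lambda(\Gamma b)=K_i$, which is $\mathcal F_i$-measurable. Since $x\mapsto\Lambda(\Gamma x)$ is affine and injective,

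$$\sum|x_k-b|\prec\mathcal Z+\sqrt T. \tag{11}$$

The remaining step is a discrete form of Tanaka's formula. Let $u_k$ be a coordinate of $x_k-b$, and let $\psi''(u)=(|u|+1/T)^{-1}$ with $\psi'(0)=0$. Then $\psi'(u_k)\prec1$, and Taylor's formula and (7) give

$$\frac12\sum\frac{(\Delta u_k)^2}{|u_{k-1}|+|u_k|+1/T}\le\psi(u_j)-\psi(u_i)-\sum\psi'(u_{k-1})\Delta u_k\prec I_i^{-1/2}.$$

By Cauchy–Schwarz and (11), $(\sum|\Delta x_k|)^2\prec I_i^{-1/2}(\mathcal Z+\sqrt T)$, which proves the second claim. ∎

**Lemma 4.** *Let $[T/2,T]$ be adaptive, with $\mathcal Z$ as in Lemma 3, and let $I_T\le\sqrt T$. Fix $a\in(1/4,1/2)$ and $\varepsilon>0$. Overwhelmingly, either $\mathcal Z\ge T^{1-a-\varepsilon}$, or at least $T^{1-\varepsilon}$ instants in $[T/2,T]$ have $\rho_k\ge T^{a-1-\varepsilon}$.*

*Proof.* Choose a unit vector $v$ orthogonal to the range of $\Gamma$, and an affine function $f$ with $f(\Lambda(X))=-v^\top X$. As $S_T\prec\sqrt T$, Lemma 2 gives

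$$P_k/k-P_T/T\prec T^{-1/4},\qquad X_k-\bar X_T\prec\rho_k+T^{-1/4}.$$

Multiplying (6) by $kv^\top$ therefore gives

$$\beta^\top Z_k=kf(K_k)+O_\prec(T\rho_k+T^{1/4}),\qquad \beta=TP_T^{-1}\Xi(\bar X_T)^\top v. \tag{12}$$

Since $E\mapsto[E/D]$ is surjective, overwhelmingly $c\le|\beta|\le C$.

Let $L=T^{2a}$ and $\nabla_k=Z_{k+L}-2Z_k+Z_{k-L}$, for $T/2+L\le k\le T-L$. This is a sum of terms $\pm g_jw_j$ over $(k-L,k+L]$, so $\nabla_k\prec\sqrt L$. For $k$ in one residue class modulo $2L$, these intervals are disjoint and cover $(T/2,T]$ up to $O(L)$ instants. The corresponding difference $\sum\nabla_k\nabla_k^\top-\sum g_jg_j^\top$ is a martingale to which T2 applies with $a_j\prec\sqrt L$, so it is $O_\prec(\sqrt{TL})$.

Using Lemma 2(a) and summing over the classes gives $\sum_k(\beta^\top\nabla_k)^2\ge cTL$. Hence at least $T^{1-\varepsilon/2}$ indices have $|\beta^\top\nabla_k|\ge cT^a$. For these, the second difference of (12) yields

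$$T^a\prec T(\rho_{k-L}+\rho_k+\rho_{k+L})+b_k+T^{1/4},\qquad b_k=T\sum_{k-L<j\le k+L}|\Delta K_j| .$$

Lemma 3 gives $\sum b_k\prec L\mathcal Z$. If $\mathcal Z<T^{1-a-\varepsilon}$, only $O_\prec(T^{1-3\varepsilon/4})$ indices have $b_k>T^{a-\varepsilon/4}$. For each remaining index, one of the three $\rho$'s is at least $T^{a-1-\varepsilon}$. ∎

Let $[T/2,T]$ be adaptive. If $I_T\le\sqrt T$, either alternative of Lemma 4, with $a$ near $1/2$, gives $\sqrt T\prec\mathcal Z$. Lemma 3 then yields

$$T^{1/2}I_{T/2}^{1/2}\prec I_T^2. \tag{13}$$

If $I_T>\sqrt T$, this is trivial. In particular, $T^{1/4}\prec I_T$.

Suppose that a hold starts at $T+1$. Either $[T/2,T]$ was adaptive, or a hold or training phase ended in it, in which case $S_T\ge cT$. In both cases (9) gives $\vartheta_{T+1}\prec T^{-1/8}$, contradicting $\hat\theta_{T+1}\notin\Theta$. So, overwhelmingly, no hold starts at $T+1$.

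Now let $T\ge2t$ and fix $n$. Overwhelmingly, either the training ends in $[2^{-n}T,T]$, so that $S_T\ge c_nT$, or this interval is adaptive and (13) can be iterated $n$ times. Each iteration replaces an exponent $p$ by $(1+p)/4$, and the fixed point is $1/3$. Hence

$$T^{1/3}\prec I_T\qquad(T\ge2t). \tag{14}$$

For fixed $t$, (9) now gives $X_k\prec k^{-1/6}$, and so $I_k\prec1+\sum_{j\le k}|X_j|^2\prec k^{2/3}$. This proves the first result.

**Theorem 1.** *Under A1–A3, with $t$ fixed, there are almost surely finitely many holds, and*

$$\boxed{|\hat F_k-F|\le k^{-1/6+o(1)},\qquad k^{1/3-o(1)}\le\kappa(R_k)\le k^{2/3+o(1)}.}$$

## V. CONVERGENCE RATE

Section V-A reduces the dynamics to those of $y_k=x_k-\bar x_k$. Sections V-B and V-C treat $r\ge2$ and $r=1$, and Section V-D derives the plateau. Below, $\alpha>0$ is small, and constants $C$ in exponents do not depend on it.

### A. LOCAL DYNAMICS

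Note that $y_k=(1-1/k)(y_{k-1}+\Delta x_k)$ and $\Delta\bar x_k=y_k/(k-1)$.

**Lemma 5.** *Let $[T/4,2T]$ be adaptive and $T/2\le k\le2T$.*

*(a) $\bar X_k-\Gamma\bar x_k\prec\delta_k$ and $U_k=\Lambda'(\Gamma y_k)+O_\prec(\delta_k+|y_k|I_k^{-1/2})$.*

*(b) $\zeta_k\prec\rho_k+1/T$. For $k-h\le j\le k$, the quantities $U_j-U_k$, $x_j-x_k$, $\omega_k$ and $\zeta_k-U_{k-h}^\top\tilde g_k$ are $\prec\rho_k/I_k+1/T$.*

*Proof.* By Lemma 2(c), $U_j=\Lambda'(X_j-\bar X_j)+O_\prec(\delta_j)$. For adaptive $j$, (6) thus gives

$$X_j-\Gamma x_j\prec j^{-1/2}+|X_j-\bar X_j|\,I_j^{-1/2}.$$

Since $\sum\Delta S_j/(1+S_j)\prec1$, these terms sum to $O_\prec(\sqrt k)$. There are at most $CS_k$ non-adaptive instants before $k$, because half of them use $F'$ and half use $F''$. Each contributes $O_\prec(1)$. This proves the first part of (a). Subtracting it from the display at $j=k$, and using (14), proves the second.

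For (b), let $b_n=\max_{k-nh<j\le k}|\zeta_j|$. By (5) and (10), for each fixed $n$,

$$b_n\prec\rho_k+1/T+b_{n+1}/I_k.$$

As $b_n\prec1$, four iterations and (14) give $b_1\prec\rho_k+1/T$. The other bounds follow from (5) and (10). ∎

### B. FEEDFORWARD ORDER BELOW THE AR ORDER

Let $r\ge2$ and fix $t$. Suppose that $I_T\le T^{1/3+\alpha}$. A contradiction is derived with a Lyapunov function of Lamperti's type.

On $[T/2,T]$, Lemma 3 and (14) give $\mathcal Z\prec T^{1/2+2\alpha}$, so $\bar x_k$ moves by $O_\prec(T^{-1/2+2\alpha})$. Put

$$u_k=x_k-\bar x_{T/2},\qquad \chi=T^{-1/2+3\alpha},\qquad \Phi_k=(|u_k|^2+\chi^2)^{1/2}.$$

Then $\Phi_k\prec T^{-1/6}$, and Lemma 5 gives $U_k=\Lambda'(\Gamma u_k)+o(\Phi_k)$ uniformly. For $\nu\in(0,1)$, define

$$\mathcal A=\sum_{T/2+h<k\le T}\Phi_k^{\nu-2}(\rho_k+T^{-3/4})^2/I_k^2.$$

Lemma 4, with $a=1/2-4\alpha$ and $\varepsilon=\alpha$, supplies $T^{1-\alpha}$ instants with $\rho_k\ge T^{-1/2-5\alpha}$. Therefore

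$$\mathcal A\ge T^{1/3-\nu/2-C\alpha}, \tag{15}$$

and the terms $T^{-3/4}$ contribute only $o(\mathcal A)$.

Expand $\sum\Delta(\Phi_k^\nu)$ to second order. By (7), the first-order terms total $O_\prec((T^{-\nu/6}\mathcal A)^{1/2})$. The remainders total $O_\prec(\mathcal A/I_{T/2})$. In the second-order terms, evaluate the Hessian at time $k-h$ and replace $\Delta x_k$ by $-J_{k-h}^{-1}U_{k-h}^\top\tilde g_kw_k$. By Lemma 5(b) and $\pi_k\prec T^{-1/6}$, this costs $O_\prec(T^{-1/6}\mathcal A)$. By T2, passing to conditional means costs $O_\prec((T^{-\nu/6}\mathcal A)^{1/2})$. With all quantities taken at time $k-h$, these means are

$$\frac\nu2\Phi^{\nu-2}\Big(\operatorname{tr}\Omega-(2-\nu)\frac{u^\top\Omega u}{\Phi^2}\Big),\qquad \Omega=J^{-1}U^\top\big(W(X)+O(T^{-10})\big)UJ^{-1}.$$

Lemma 2(b) gives $\operatorname{tr}\Omega\ge c\rho^2/I^2$. If $|u|\le\chi$, the bracket is at least $\frac\nu2\operatorname{tr}\Omega$. If $|u|>\chi$, then (3) and Lemma 2(b) bound the condition number of $\Omega$ by a constant $C_0$ independent of $\alpha$. Since $r\ge2$, it follows that $\operatorname{tr}\Omega\ge(1+1/C_0)|\Omega|$. For $\nu=1-1/(2C_0)$, the bracket is thus at least $c\operatorname{tr}\Omega$ in both cases.

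The means therefore total at least $c\mathcal A$, while the expanded sum is $O_\prec(T^{-\nu/6})$. Hence $\mathcal A\prec T^{-\nu/6}$, which contradicts (15) when $C\alpha<(1-\nu)/3$. For such an $\alpha$,

$$I_T>T^{1/3+\alpha}\quad\text{overwhelmingly, if } r\ge2. \tag{16}$$

### C. FEEDFORWARD ORDER EQUAL TO THE AR ORDER

Let $r=1$, so that $J_k=I_k$. The first lemma shows that learning stalls when $I_T$ lies between $T^{1/3}$ and $T^{1/2}$.

**Lemma 6.** *Outside an event of probability $O(T^{-\alpha/8})$, if $[T/4,2T]$ is adaptive and $T^{1/3+\alpha}\le I_{T/2}\le I_T\le T^{1/2-\alpha}$, then $I_{2T}\le(1+T^{-\alpha/2})I_T$.*

*Proof.* Since $\sum_{k\le T}|X_k-\bar X_k|^2\le S_T$, Lemmas 2 and 5 give some $k\in[T/2,T]$ with $y_k\prec(I_T/T)^{1/2}\le T^{-\alpha}I_T^{-1/2}$. Thus the first time $\tau\ge T/2$ with $|y_\tau|\le T^{-\alpha/2}I_\tau^{-1/2}$ is at most $T$. Put $I=I_\tau$, and let $\tau'$ be the first time that $I_k>(1+T^{-\alpha/2})I$. It suffices to bound the probability that $\tau'\le2T$.

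On $(\tau,\tau']$, let $\Phi_k=(y_k^2+1/T)^{1/2}$ and $a_k=y_{k-1}/\Phi_{k-1}$. Lemma 5 gives $\zeta_k\prec\Phi_{k-1}$. As $|y_k|\le|y_{k-1}+\Delta x_k|$, Taylor's formula yields

$$\Delta\Phi_k\le a_k\Delta x_k+O_\prec(T^{-1/2}I^{-2}).$$

The error terms total $O_\prec(T^{-3\alpha/2}I^{-1/2})$. Lemma 3 gives $\sum|\zeta_k|\prec I^{3/2}$, and (5) gives $\pi_k\prec T^{-1/2}+|\zeta_k|I^{-1/2}$. Hence

$$I^{-1}\sum|\zeta_k\pi_k|\prec T^{-1/2}I^{1/2}+T^{-\alpha/2}I^{-1/2}\prec T^{-\alpha/2}I^{-1/2}.$$

Because $\Phi_k\ge0$, the martingale $-\sum a_k\gamma_k\zeta_kw_k/I_k$ must stay above $-T^{-3\alpha/8}I^{-1/2}$. Its coefficients are $\prec1/I$. Since $(1-a_k^2)\zeta_k^2\prec1/T$, their squares sum to at least $cT^{-\alpha/2}/I$ by time $\tau'$. By T3 and the reflection principle, this has probability $O(T^{-\alpha/8})$. ∎

The regime $I_T\approx\sqrt T$ needs a finer tool. Put $v=\Lambda'(\Gamma1)$, $H_k=v^\top g_k$, $\mu=v^\top W(0)v$ and $N_k=-v^\top Z_k$. As functions of $(k,x,y,I,N)$, define

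$$M=y\sqrt{\frac kI}\exp\Big(\frac{Ix^2}2+\frac{N^2}{2\mu k}\Big),\qquad \mathcal M=(M^2+k^{-1/25})^{1/2},\qquad d=\frac1I+xy-\frac N{\mu k}.$$

Thus $M$ is $ky$ multiplied by a Gaussian mixture likelihood ratio, of the kind underlying T1. Call $[T,2T]$ *critical* if $[T/4,2T]$ is adaptive, $T^{1/2-\alpha}\le I_T\le I_{2T}\le T^{1/2+\alpha}$ and $|\bar X_T|\le T^{-1/4+\alpha}$. Write $O^*(b)$ for $O(T^{C\alpha}b)$.

**Lemma 7.** *For small $\alpha$, outside an event of probability $O(T^{-\alpha})$, the following holds on a critical block. The exponential in $M$ is $O^*(1)$, and*

$$\mathcal M_k-\mathcal M_T=-\sum_{T<j\le k}\Big(\frac{dM^2}{\mathcal M}\Big)_{j-1}H_jw_j+O(T^{-1/100}), \tag{17}$$

*where the coefficients of $w_j$ are $O^*(T^{-1/2})$.*

*Proof.* By (9) and Lemmas 2 and 5, the quantities $x$, $y$, $X$, $K-\Lambda(0)$ and $P_k/k-W(0)$ are $O^*(T^{-1/4})$. Moreover,

$$\zeta_k=y_{k-1}H_k+O^*(T^{-1/2}),\qquad v^\top W(0)\eta_k=-N_k/k+O^*(T^{-3/4}).$$

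For the regressors $(T^{-1/2}g,\ T^{-1/4}(\sigma-\Lambda(0)^\top g))$, the matrix $V_k$ has eigenvalues in $[T^{-C\alpha},T^{C\alpha}]$. Apply T1 in these coordinates, with $\Omega=T^{-C\alpha}\mathrm{Id}$ and $p=T^{-\alpha}$. This gives $Q_k\le C'\alpha\log T$. Since $Ix^2+N^2/(\mu k)\le CQ_k$, the exponential is $O^*(1)$.

With the state evaluated at time $k-1$, (5) gives

$$\begin{aligned}
\Delta N&=Hw,\qquad \Delta I=y^2H^2+O^*(T^{-3/4}),\qquad \Delta y=\Delta x-y/k+O^*(T^{-3/2}),\\
\Delta x&=-(yH/I)(w+\eta^\top g+xyH)+O^*(T^{-1})\,w+O^*(T^{-3/2}),
\end{aligned}\tag{18}$$

where the coefficient $O^*(T^{-1})$ is predictable. In the scaled variables $(k/T,T^{1/4}x,T^{1/4}y,I/\sqrt T,N/\sqrt T)$, all increments are $O^*(T^{-1/2})$, as are those of $\sqrt T\eta$. Along the interpolated trajectory, the scaled derivatives of $\mathcal M$ up to order three are $O^*(T^{1/25})$.

Expand $\Delta\mathcal M$ to second order and sum. By T2, the remainders, the errors in (18) and the replacement of $w^2$ by $1$ cost $O^*(T^{1/25-1/4})$.

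Next replace $gg^\top$ by $W(0)$. On intervals of length $T^{1/3}$, (8) and T2 give $\sum(gg^\top-W(0))=O^*(T^{1/6})$. The coefficients of $gg^\top$ are $O^*(T^{1/25-1})$ and vary by $O^*(T^{1/25-7/6})$ on such an interval. The replacement therefore costs $O^*(T^{1/25-1/6})$.

What remains is $\sum(\mathcal M'[\mathbf u]Hw+\mathcal L\mathcal M)$, where $\mathbf u=(0,-y/I,-y/I,0,1)$ and

$$\mathcal Lf=\partial_kf-\frac yk\partial_yf+\mu y^2\partial_If-\frac yI\Big(\mu xy-\frac Nk\Big)(\partial_xf+\partial_yf)+\frac\mu2f''[\mathbf u,\mathbf u].$$

Differentiation gives $M'[\mathbf u]=-dM$ and $M''[\mathbf u,\mathbf u]=(d^2+y^2/I-I^{-2}+1/(\mu k))M$. With $n=N/(\mu k)$, it follows that

$$\mathcal LM=\frac{\mu M}2\Big(x^2y^2-n^2-I^{-2}-2(xy-n)(xy+1/I)+d^2\Big)=0.$$

Hence $|\mathcal L\mathcal M|\le Ck^{-1/50}(d^2+1/k)=O^*(T^{-1-1/50})$, which proves (17). ∎

Now fix $t$ and let $T$ run through the powers of two. Almost surely, Lemmas 6 and 7 apply for all large $T$. Three steps complete the argument.

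*Step 1: $I_k<k^{1/2-\alpha/2}$ infinitely often.* Otherwise, (9) and Lemma 2(b) make all late blocks critical. The errors in (17) are summable over the blocks, so the martingale in (17) is bounded below. By T3, it has finite quadratic variation and converges. Thus $|M_k|$ converges.

If the limit is positive, then $\sum d_{k-1}^2H_k^2<\infty$. However, $|xy|\sqrt k\le|M|$, so $d_k\ge-N_k/(\mu k)-O(k^{-1/2})$. By T3, $N_k-N_0$ is a Brownian motion $\mathcal B$ at time $\sum_{j\le k}H_j^2\sim\mu k$. By ergodicity of the Ornstein–Uhlenbeck process, $\int_1^\infty\mathbf 1\{\mathcal B(u)\le-C\sqrt u\}\,du/u=\infty$ for every $C$. Hence $\sum d_{k-1}^2H_k^2=\infty$, a contradiction.

Therefore $M_k\to0$, and so $ky_k^2/I_k\to0$. Summing $\Delta I$ in (18) gives $I_{2T}/I_T\to1$, which contradicts (14).

*Step 2: $\liminf\log I_k/\log k=1/3$.* Suppose that $I_k\ge k^{1/3+2\alpha'}$ eventually, for some $\alpha'<\alpha/2$. By Step 1, arbitrarily large dyadic $T$ satisfy $I_T\le T^{1/2-\alpha'}$. Lemma 6 applies to such a $T$ and, by induction, to all later ones. Then $I_k$ is bounded, contradicting (14).

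*Step 3: the error attains the exponent.* Take a large $T$ with $I_T\le T^{1/3+\varepsilon}$. Sum over $(T,T^2]$, and let $b$ be the maximum of $|x_k|$ on $[T,T^2]$. Apply T2, with lag one, to $(\gamma_k\zeta_k/I_k)^2\min(1,e_k^2)$. With (14), this gives

$$\sum(\Delta x_k)^2\ge c(I_T^{-1}-I_{T^2}^{-1})-O_\prec(I_T^{-3/2})\ge c'/I_T.$$

On the other hand, (7) gives

$$\sum(\Delta x_k)^2=x_{T^2}^2-x_T^2-2\sum x_{k-1}\Delta x_k\prec b^2+bI_T^{-1/2}+T^{-10}.$$

Hence $I_T^{-1/2}\prec b$. Since $\rho_k\prec k^{-1/6}$, (6) gives $x_k\prec|X_k|+k^{-1/2}$. So some $k\ge T$ has $|X_k|\ge k^{-1/6-\varepsilon}$.

Together with (9), (16) and Theorem 1, this proves the second result.

**Theorem 2.** *Under A1–A3, with $t$ fixed, almost surely*

$$\boxed{\begin{aligned}
L_{G_N}=L_A:&\quad\limsup_{k\to\infty}\frac{\log|\hat F_k-F|}{\log k}=-\frac16,\qquad\limsup_{k\to\infty}\frac{\log\kappa(R_k)}{\log k}=\frac23,\\
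L_{G_N}<L_A:&\quad|\hat F_k-F|=O(k^{-1/6-c})\ \text{ for a deterministic }c>0.
\end{aligned}}$$

### D. PLATEAU AFTER TRAINING

Let $r=1$, fix $\varepsilon\in(0,1/4)$, and let $t\to\infty$, with horizon $t^4$. Training gives $I_k\ge ct$ for $k>2t$. Hence $X_k,x_k\prec t^{-1/2}$, and overwhelmingly no hold occurs. Lemma 2 gives $I_k\prec t+k/t$ and $\bar X_k,\rho_k\prec t/k+t^{-1/2}$. By Lemma 5 and (7), for $t^{1+\varepsilon}\le i<j$,

$$I_j-I_i\prec t^2/i+j/t,\qquad x_j-x_i\prec(1+I_j-I_i)^{1/2}/t. \tag{19}$$

It is now shown that, with probability tending to one, $I_k$ grows by at most $t^{1-c}$ on $[t^{1+\varepsilon},t^{3-\varepsilon}]$, for some $c>0$. There are four ranges.

1. *Up to $t^{7/4}$.* The claim follows from (19). Averaging $x_{t^{7/4}}-x_j$ separately over $j\le2t$, $2t<j\le t^{5/4}$ and $j>t^{5/4}$ also gives $y_{t^{7/4}}\prec t^{-5/8}$.
2. *From $t^{7/4}$ to $t^{2-\alpha}$.* Let $Y=t^{-5/8}+\max|y_k|$. By Lemma 5, $I_k$ grows by $O_\prec(t^{2-\alpha}Y^2)$. By (19), $Y\prec t^{-5/8}+t^{-\alpha/2}Y$. Hence $Y\prec t^{-5/8}$, and the growth is $O_\prec(t^{3/4})$.
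3. *From $T_0=t^{2-\alpha}$ to $t^{2+\alpha}$.* The dyadic blocks are critical, and $\mathcal M_{T_0}\le2T_0^{-1/50}$. The martingale in (17) thus stays above $-CT_0^{-1/100}$. By T3 and the gambler's ruin formula, it exceeds $T_0^{-1/200}$ with probability $o(1)$. So $y_k=O^*(T_0^{-1/4-1/200})$, and (18) gives the claim for small $\alpha$.
4. *From $t^{2+\alpha}$ to $t^{3-\varepsilon}$.* Lemma 6, with a smaller exponent, applies to each dyadic block in turn.

By (19), $x_k$ varies by $o(t^{-1/2})$ over the whole interval. By (6), $X_k=\Gamma x_k+o(t^{-1/2})$ there.

To find the level, take $k=t^{3/2}$ and put $\sigma_j^\circ=\sigma_j-\Lambda(0)^\top g_j$. Then $K_k-\Lambda(0)\prec t^{-1/2}$, $Z_k\prec t^{3/4}$ and $\sum_{2t<j\le k}(\sigma_j^\circ)^2\prec\sqrt t$. The normal equations give

$$I_kx_k=-\sum_{j\le2t}\sigma_j^\circ w_j+O_\prec(t^{1/4}),\qquad I_k=\sum_{j\le2t}(\sigma_j^\circ)^2+O_\prec(\sqrt t).$$

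By (8) and T2, the last sum is $c_0t+O_\prec(\sqrt t)$, where

$$c_0=\sum_{X\in\{F'-F,\,F''-F\}}\Lambda'(X)^\top W(X)\Lambda'(X)>0.$$

By T3, $\xi_t=\sqrt t\,x_k$ converges in law to $\mathcal N(0,1/c_0)$.

Finally, with probability tending to one, $|X_k|\ge t^{-1/2}/\log t$ throughout the plateau. On $[t^{3+\varepsilon}/2,t^{3+\varepsilon}]$, in contrast, (9) and (14) give $X_k\prec t^{-1/2-\varepsilon/6}$. These two stretches force $t^{2-\varepsilon}\prec S_{t^{3+\varepsilon}}$. Applying (9) once more proves the third result.

**Theorem 3.** *Assume A1–A3 and $L_{G_N}=L_A$, fix $\varepsilon\in(0,1/4)$, and let $t\to\infty$. There are random variables $\xi_t$, converging in law to $\mathcal N(0,1/c_0)$, such that*

$$\boxed{\max_{t^{1+\varepsilon}\le k\le t^{3-\varepsilon}}\Big|\sqrt t\,(\hat F_k-F)-\xi_t\,[G_D/D]\Big|\to0\quad\text{in probability.}}$$

*With probability tending to one, $\kappa(R_k)\ge t^{2-2\varepsilon}$ at $k=t^{3-\varepsilon}$, whereas $|\hat F_k-F|\le t^{-1+\varepsilon}$ and $\kappa(R_k)\le t^{1+3\varepsilon}$ at $k=t^{3+\varepsilon}$.*

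## VI. RELATION TO EXISTING CONDITIONS

The conditions in [2]–[4] rely on delay, non-linearity or time variation supplied by the designer. Theorem 1 covers a constant gain with a delay of a single sample, for every AR order $L_A\le L_{\hat F}$. For the recursive algorithm, the condition of [1] therefore governs the speed of identification, and not its possibility.

The safeguard does not cause these rates. Suppose that the algorithm is run without it, after any finite start-up. If $\hat\theta_k$ stays in $\Theta$ from some time on, the run coincides with the safeguarded algorithm started at that time with $t=0$. Since the initial data are arbitrary, Theorems 1 and 2 hold almost surely on this event.

The condition number was proposed in [1] as a monitor of identifiability. By Theorem 1, it can diverge while the path is being identified. By Theorem 3, an estimate that has stopped moving need not have reached its limit either. For an FIR forward path, the error on the plateau is a multiple of the truncated impulse response of the AR model. Ignoring constants, $t$ equal to one second at 16 kHz makes $t^3$ about eight years.

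The results are asymptotic, and no simulations are reported. Speech inputs, forgetting, and the clipping and mean removal used in [1] are not covered. The exact exponent for $r\ge2$ is not determined, and it is not proved that long plateaus recur when $t$ is fixed.

## VII. CONCLUSION

The recursive 2ch-AFC has been analysed for forward paths that violate the invertibility condition. Under A1–A3, its own fluctuations identify the feedback path, although wrong self-confirming cancellers lie arbitrarily close to it. The slowest case is that of equal feedforward and AR orders. There the almost sure error exponent is exactly $1/6$, and the error left by a long training phase persists until about the cube of the training time.

## REFERENCES

[1] A. Roebben, T. van Waterschoot, J. Wouters and M. Moonen, "Identifiability conditions for acoustic feedback cancellation with the two-channel adaptive feedback canceller algorithm," arXiv:2512.01466, 2025.

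[2] A. Spriet, I. Proudler, M. Moonen and J. Wouters, "Adaptive feedback cancellation in hearing aids with linear prediction of the desired signal," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[3] J. Hellgren and U. Forssell, "Bias of feedback cancellation algorithms in hearing aids based on direct closed loop identification," *IEEE Trans. Speech Audio Process.*, vol. 9, 2001.

[4] C. Boukis, D. P. Mandic and A. G. Constantinides, "Toward bias minimization in acoustic feedback cancellation systems," *J. Acoust. Soc. Am.*, vol. 121, 2007.

[5] T. Söderström, I. Gustavsson and L. Ljung, "Identifiability conditions for linear systems operating in closed loop," *Int. J. Control*, vol. 21, 1975.

[6] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[7] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

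[8] J. W. Polderman, "A note on the structure of two subsets of the parameter space in adaptive control problems," *Syst. Control Lett.*, vol. 7, 1986.

[9] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[10] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, 1995.

[11] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

[12] L. Erdős, A. Knowles and H.-T. Yau, "Averaging fluctuations in resolvents of random band matrices," *Ann. Henri Poincaré*, vol. 14, 2013.

[13] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Adv. Neural Inf. Process. Syst.*, vol. 24, 2011.
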